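\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A one-inequality proof of implicit bias\\ in the unconstrained layer-peeled model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Lu, Zhang, Deng and Su proved that, once the cross-entropy loss of the unconstrained layer-peeled model falls below $\log 2$, every limiting direction of gradient flow is the direction of a Karush--Kuhn--Tucker (KKT) point of a minimum-norm separation problem. We prove this theorem from scratch in about a page. Completing a square shows that the derivative of the smoothed margin controls the errors in stationarity and in complementary slackness together. We therefore need no proof that the loss vanishes or that the parameters diverge, no estimate of exponential tails, and no theory of approximate KKT points. We also give short proofs of the companion results: the optima exhibit neural collapse, and every other critical point on a sphere is a strict saddle.
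\end{abstract}

\section{Introduction}

Classification networks are often trained long after they have fitted their data. \citet{papyan} discovered that the last layer becomes very regular during this period. The features of each class merge into one point, these points form a regular simplex, and the classifier lines up with them. This behavior is called neural collapse. A common way to study it is to regard the last-layer features as free variables \citep{mixon,fang}.

\citet{ji} analyzed such a model with the cross-entropy loss and with no penalty or constraint, and named it the unconstrained layer-peeled model (ULPM). Their main theorem, Theorem~\ref{thm:flow} below, says that the limiting directions of gradient flow are KKT directions of a minimum-norm separation problem. They complement it by showing that the global solutions are collapsed and that the loss has no spurious local minimum on any sphere.

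Their convergence proof follows \citet{lyu}. It shows that a smoothed margin increases, and then treats stationarity and complementary slackness by two separate asymptotic arguments. Our observation is that the monotonicity calculation already contains both conditions. The term that is discarded when each margin is bounded below by the smallest one measures the failure of complementary slackness. Keeping this term removes most of the proof, as Table~\ref{tab} shows. Other proofs are discussed in Section~\ref{sec:compare}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{ji} & This paper\\
\midrule
Smoothed margin increases & Polar decomposition (Lemma B.2) & Inequality \eqref{key}\\
Stationarity & Angle estimates (Lemmas B.1, B.4, B.5) & Inequality \eqref{key}\\
Complementary slackness & Exponential tail estimate (Lemma B.1) & Inequality \eqref{key}\\
Loss $\to0$, margin $\to\infty$ & Differential inequality (Lemma B.3) & Not needed\\
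Multipliers in the limit & Approximate KKT theory (Theorem A.1) & Weights lie in $[0,1]$\\
\bottomrule
\end{tabular}
\caption{Two proofs of Theorem~\ref{thm:flow}. Numbers in the middle column refer to \citet{ji}.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove the convergence theorem under its original hypothesis, for every number of classes, class size and feature dimension. The tools are the union bound, Gr\"onwall's inequality, the mean value theorem and compactness.
\item We prove the landscape theorem with one use of convexity in place of a nuclear-norm relaxation. The argument covers every dimension in which neural collapse is possible.
\end{itemize}
No result of the cited papers is used in our proofs.

\subsection{Related Works}
\paragraph{Implicit Bias of Gradient Descent:} The KKT theorem for homogeneous networks, including the multiclass cross-entropy case, is due to \citet{lyu}. \citet{jt20} added convergence of the direction for binary classification. Later work treats steepest descent \citep{tsilivis}, stochastic subgradient descent \citep{schechtman}, and Adam and Muon \citep{gronich}. For the ULPM with a Hadamard initialization, \citet{garrod} show that the limit is collapsed.

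\paragraph{Loss Landscape Analysis:} A factorized convex problem can be improved at a non-optimal, rank-deficient critical point by a rank-one perturbation \citep{journee,haeffele}. \citet{zhu} used this principle for the regularized free-feature model when the feature dimension exceeds the number of classes. \citet{gu} treated the case in which the two are equal.

\section{Preliminaries and Problem Setup}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\one$ for the all-ones vector of $\R^K$.

\subsection{Preliminaries}
There are $K\ge2$ classes with $n\ge1$ samples each. The classifier $W\in\R^{K\times d}$ has rows $w_k^\top$, and the feature matrix $H\in\R^{d\times Kn}$ has columns $h_{k,i}$. We put $\theta=(W,H)$, so that $\|\theta\|^2=\|W\|^2+\|H\|^2$.

\begin{dfn}[Neural collapse]
The point $\theta$ is a \emph{neural collapse solution} if there are vectors $\bar h_1,\dots,\bar h_K$ such that:
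\begin{itemize}
\item \textbf{(NC1)} $h_{k,i}=\bar h_k$ for all $k,i$;
\item \textbf{(NC2)} the $\bar h_k$ have a common nonzero length and pairwise cosines $-1/(K-1)$;
\item \textbf{(NC3)} $w_k=\alpha\bar h_k$ for some $\alpha>0$ and all $k$.
\end{itemize}
It is \emph{balanced} if also $\|W\|=\|H\|$, that is, if $\alpha=\sqrt n$.
\end{dfn}

The usual fourth condition, classification by the nearest class mean, follows from (NC2) and (NC3). The Gram matrix in (NC2) has rank $K-1$, so neural collapse solutions exist exactly when $d\ge K-1$. In that case there are balanced ones of every positive norm.

\subsection{Problem Setup}
Let $\cA$ be the set of triples $a=(k,i,j)$ consisting of a sample $(k,i)$ and a wrong label $j\ne k$. The margins and the ULPM loss are
\begin{equation}\label{loss}
s_{k,i,j}(\theta)=(w_k-w_j)^\top h_{k,i},\qquad
\cL(\theta)=\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-s_{k,i,j}(\theta)}\Big).
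\end{equation}
Each $s_a$ is a quadratic form. Thus $\nabla s_a$ is linear and $\ip{\nabla s_a(\theta)}{\theta}=2s_a(\theta)$. Gradient flow is the equation $d\theta/dt=-\nabla\cL(\theta)$. Its solutions exist for all time, since $\nabla\cL$ is smooth and grows at most linearly.

The minimum-norm separation problem is
\begin{equation}\label{svm}
\min_\theta\ \tfrac12\|\theta\|^2\qquad\text{s.t.}\qquad s_a(\theta)\ge1\quad(a\in\cA).
\end{equation}
A point $x$ is a \emph{KKT point} of \eqref{svm} if there are multipliers $\lambda_a\ge0$ with
\begin{equation}\label{kkt}
s_a(x)\ge1,\qquad x=\sum_a\lambda_a\nabla s_a(x),\qquad \lambda_a\big(s_a(x)-1\big)=0.
\end{equation}
These conditions are feasibility, stationarity and complementary slackness.

\section{Main Results}
The statements in this section are those of \citet{ji}, with their numbering. Section~\ref{sec:first} concerns the dynamics and Section~\ref{sec:second} the landscape. Complete proofs are in Appendices~\ref{app:first} and~\ref{app:second}.

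\subsection{Convergence to First-Order Stationary Points}\label{sec:first}
We begin with the link between \eqref{svm} and neural collapse. Let $q_{\min}$ and $\bar s$ be the minimum and the average of the margins $s_a$, and let $\kappa=1/(2(K-1)\sqrt n)$.

\begin{thm}[Maximum margin]\label{thm:margin}
Every $\theta\ne0$ satisfies $q_{\min}(\theta)\le\bar s(\theta)\le\kappa\|\theta\|^2$. Moreover, $q_{\min}(\theta)=\kappa\|\theta\|^2$ if and only if $\theta$ is a balanced neural collapse solution.
\end{thm}

The main theorem connects \eqref{svm} with training. Its proof is independent of the other results.

\begin{thm}[Limiting directions]\label{thm:flow}
Let $\theta(t)$ be a gradient flow of \eqref{loss} with $\cL(\theta(t_0))<\log2$ for some $t_0$. Then every limit point of $\theta(t)/\|\theta(t)\|$ as $t\to\infty$ is a positive multiple of a KKT point of \eqref{svm}.
\end{thm}

\begin{rem}[The idea]
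Let $u=\theta/\|\theta\|$, and let $\gamma=-\log(e^{\cL}-1)/\|\theta\|^2$ be the smoothed margin of \citet{lyu}. After $t_0$ we have $0<\gamma\le s_a(u)$. With a suitable clock and explicit weights $p_a\in[0,1]$, completing a square gives
\begin{equation}\label{key}
\gamma'\ \ge\ \underbrace{\Big\|\sum_ap_a\nabla s_a(u)-2\gamma u\Big\|^2}_{\text{stationarity}}
\ +\ 4\gamma\underbrace{\sum_ap_a\big(s_a(u)-\gamma\big)}_{\text{complementary slackness}}.
\end{equation}
Since $\gamma$ is bounded and nondecreasing, $\gamma'$ is small somewhere near every late time. Both errors are small there.
\end{rem}

\begin{cor}\label{cor:global}
If $d\ge K-1$, every global minimizer of \eqref{svm} is a neural collapse solution and a KKT point.
\end{cor}

\subsection{Second-Order Landscape Analysis}\label{sec:second}
A KKT point need not be collapsed \citep[Example 3.1]{ji}. To distinguish the collapsed directions, one compares points of equal norm.

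\begin{thm}[Minimizers on a sphere]\label{thm:optimal}
Let $d\ge K-1$ and $\rho>0$. The minimizers of $\cL$ on $\{\|\theta\|=\rho\}$ are exactly the balanced neural collapse solutions of norm $\rho$.
\end{thm}

\begin{thm}[Descent everywhere else]\label{thm:saddle}
Let $d\ge K-1$, and suppose that $\theta\ne0$ is not a balanced neural collapse solution. Then there is a direction $\Delta\perp\theta$ such that, for all sufficiently small $\delta>0$,
\[
\cL(\theta+\delta\Delta)<\cL(\theta)\quad\text{and}\quad\cL(\theta_\delta)<\cL(\theta),
\qquad\text{where }\ \theta_\delta=\|\theta\|\,\frac{\theta+\delta\Delta}{\|\theta+\delta\Delta\|}.
\]
If $\theta$ is a critical point of $\cL$ on its sphere, it is a strict saddle: the Riemannian Hessian at $\theta$ has a negative eigenvalue.
\end{thm}

\begin{rem}
The condition $d\ge K-1$ is implicit in \citet{ji}, whose statements presuppose that a collapsed configuration exists. It cannot be dropped, because $\cL$ attains a minimum on each sphere in every dimension. We exclude $\theta=0$ because its sphere is a single point.
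\end{rem}

\section{Conclusion and Discussion}
\subsection{Conclusion}
Gradient flow on the ULPM finds KKT directions because any violation of stationarity or complementary slackness raises a bounded quantity. That quantity also supplies feasibility. The description of the optima and the saddles then needs only a sum of squares and convexity in the logits.

\subsection{Relationship with Other Proofs}\label{sec:compare}
From \citet{lyu} we take the smoothed margin, and the idea of moving from a given late time to a nearby time at which it grows slowly. \citet{jt20} already have an exact formula for its derivative, split into radial and spherical parts, which they combine with Kurdyka--{\L}ojasiewicz inequalities. Our identity \eqref{identity} regroups the same derivative. Our clock is a continuous form of normalized gradient descent \citep{nacson,chizat}, and the weights $p_a$ are multiclass analogues of the dual variables of \citet{jt21}.

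The step we have not seen elsewhere is to read both KKT errors from that derivative. \citet{lyu} and \citet{ji} prove that the margin diverges, deduce approximate slackness from a tail estimate, and pass to the limit with a constraint qualification and a theorem of \citet{dutta}. \citet{tsilivis} shorten the monotonicity proof and argue directly at the limit point, which they show in a further step to be approximately KKT with arbitrarily small error. \citet{gronich} derive the KKT conditions from two inputs, decay of the loss and alignment of the gradient with the parameters. \citet{schechtman} avoid the smoothed margin, but assume that the normalized margin stays bounded away from zero and use stochastic approximation of differential inclusions. Several of these papers cover nonsmooth models or other algorithms, which we do not. Our saving does not come from that restriction, since all the steps in Table~\ref{tab} occur in a proof written for the ULPM itself. Nor does it come from bilinearity (Remark~\ref{rem:general}).

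Our claims for the companion results are more modest. The proofs of Theorems~\ref{thm:margin} and~\ref{thm:optimal} are the Cauchy and Jensen arguments of \citet{ji}, arranged around one identity. The rank-one direction in Theorem~\ref{thm:saddle} and its convexity certificate follow the method of \citet{journee} and \citet{haeffele}, also used by \citet{zhu} and \citet{ji}. We apply the certificate directly on the sphere, so the nuclear norm, its subdifferential and its factorization formula are not needed.

\appendix
\section{Omitted proofs from Section~\ref{sec:first}}\label{app:first}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $\bar w$ be the average of the $w_k$. Summing the margins gives $n(K-1)\bar s=\sum_{k,i}(w_k-\bar w)^\top h_{k,i}$, and hence
\begin{equation}\label{sos}
\|\theta\|^2-\frac{\bar s(\theta)}{\kappa}=K\|\bar w\|^2+\sum_{k,i}\Big\|h_{k,i}-\frac{w_k-\bar w}{\sqrt n}\Big\|^2\ge0.
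\end{equation}
This proves the inequalities. It also shows that $q_{\min}=\kappa\|\theta\|^2$ exactly when $\bar w=0$, $h_{k,i}=w_k/\sqrt n$, and $\|w_k\|^2-w_j^\top w_k$ has the same value $c$ for all $j\ne k$. Summing the last condition over $j\ne k$ gives $\|w_k\|^2=(K-1)c/K$, and then $w_j^\top w_k=-c/K$. Here $c>0$ because $\theta\ne0$, so $\theta$ is a balanced neural collapse solution. Conversely, such a solution meets all three conditions, since (NC2) implies $\|\sum_k\bar h_k\|^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Step 1: weights and clock.} Put $F=-\log(e^{\cL}-1)$. Since $e^{\cL}\ge1+e^{-s_a}$, we have $F\le s_a$ for every $a$. Differentiating \eqref{loss} gives
\[
\nabla F=\frac{-\nabla\cL}{1-e^{-\cL}}=\sum_ap_a\nabla s_a,\qquad
p_a=\frac{\pi_a}{1-e^{-\cL}},\qquad
\pi_{k,i,j}=\frac{e^{-s_{k,i,j}}}{1+\sum_{l\ne k}e^{-s_{k,i,l}}}.
\]
Let each sample draw a label independently from its softmax distribution. Then $\pi_{k,i,j}$ is the probability that sample $(k,i)$ draws the wrong label $j$, and $1-e^{-\cL}$ is the probability that some sample draws a wrong label. By inclusion of events and the union bound,
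\begin{equation}\label{weights}
0\le p_a\le1,\qquad\sum_ap_a\ge1.
\end{equation}

Use the time $\tau=\int_{t_0}^t(1-e^{-\cL})\,dt$, and write a prime for $d/d\tau$. Then $\theta'=\nabla F(\theta)$, and \eqref{weights} gives $\|\theta'\|\le C\|\theta\|$ for a constant $C$. The new time runs through all of $[0,\infty)$. Indeed, if $\tau$ stayed bounded, so would $\theta$ by Gr\"onwall's inequality; then $d\tau/dt$ would be bounded away from zero, a contradiction. The loss never increases, so $\cL<\log2$ for all $\tau\ge0$. Therefore $0<F\le s_a$, and in particular $\theta\ne0$.

\emph{Step 2: the inequality.} Set
\[
u=\frac{\theta}{\|\theta\|},\qquad\gamma=\frac{F}{\|\theta\|^2},\qquad
g=\frac{\theta'}{\|\theta\|}=\sum_ap_a\nabla s_a(u),
\]
where $p_a$ is still evaluated at $\theta$. Then $0<\gamma\le s_a(u)$, and $u'=g-\ip gu u$ has norm at most $C$. From $F'=\|\theta'\|^2$ and $\ip gu=2\sum_ap_as_a(u)$ we obtain
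\begin{equation}\label{identity}
\gamma'=\|g\|^2-2\gamma\ip gu=\|g-2\gamma u\|^2+4\gamma\Big(\sum_ap_as_a(u)-\gamma\Big).
\end{equation}
As $\sum_ap_a\ge1$, this implies \eqref{key}. Every term on the right of \eqref{key} is nonnegative, and $s_a$ is bounded on the unit sphere. Hence $\gamma$ is nondecreasing and has a limit $\bar\gamma\in(0,\infty)$.

\emph{Step 3: the limit.} Let $\bar u$ be a limit point of $u$. Choose $\tau_m\to\infty$ with $u(\tau_m)\to\bar u$ and $\bar\gamma-\gamma(\tau_m)\le1/m^2$. The mean value theorem gives $\xi_m\in[\tau_m,\tau_m+1/m]$ with $\gamma'(\xi_m)\le1/m$. Since $\|u'\|\le C$, we still have $u(\xi_m)\to\bar u$. Along a subsequence, the weights at time $\xi_m$ converge to numbers $\bar p_a\in[0,1]$. Passing to the limit in $\gamma\le s_a(u)$ and in \eqref{key} yields
\[
s_a(\bar u)\ge\bar\gamma,\qquad
2\bar\gamma\,\bar u=\sum_a\bar p_a\nabla s_a(\bar u),\qquad
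\bar p_a\big(s_a(\bar u)-\bar\gamma\big)=0.
\]
These are the conditions \eqref{kkt} for $x=\bar u/\sqrt{\bar\gamma}$ and $\lambda_a=\bar p_a/(2\bar\gamma)$.
\end{proof}

\begin{rem}\label{rem:general}
The proof applies to any $C^1$ margins that are positively homogeneous of degree $D\ge1$, for a flow defined on $[t_0,\infty)$. Take $d\tau=\|\theta\|^{D-2}(1-e^{-\cL})\,dt$ and $\gamma=F/\|\theta\|^D$. Again $\theta'=\|\theta\|g$ with $g=\sum_ap_a\nabla s_a(u)$ bounded. A bounded $\tau$ would thus keep $\log\|\theta\|$ bounded, which gives the same contradiction. Identity \eqref{identity} becomes
\[
\gamma'=\|g-D\gamma u\|^2+D^2\gamma\Big(\sum_ap_as_a(u)-\gamma\Big),
\]
and Step 3 ends with $x=\bar u/\bar\gamma^{1/D}$ and $\lambda_a=\bar p_a/(D\bar\gamma^{2/D})$.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
By Theorem~\ref{thm:margin}, feasible points satisfy $\kappa\|\theta\|^2\ge1$, with equality exactly at the balanced neural collapse solutions whose margins all equal $1$. Such points exist, so they are the minimizers. At each of them the nonnegative function \eqref{sos} vanishes, and so does its gradient. Thus $\theta=\nabla\bar s(\theta)/(2\kappa)$, and \eqref{kkt} holds with $\lambda_a=1/(2\kappa|\cA|)$.
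\end{proof}

\section{Omitted proofs from Section~\ref{sec:second}}\label{app:second}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The function $\phi(r)=\log(1+(K-1)e^{-r})$ is strictly convex and strictly decreasing. Jensen's inequality, first for the exponential and then for $\phi$, and Theorem~\ref{thm:margin} give
\[
\cL(\theta)\ge\sum_{k,i}\phi\Big(\frac1{K-1}\sum_{j\ne k}s_{k,i,j}\Big)\ge nK\phi(\bar s)\ge nK\phi(\kappa\rho^2).
\]
Equality holds throughout exactly when every margin equals $\kappa\rho^2$. By Theorem~\ref{thm:margin}, this characterizes the balanced neural collapse solutions, and the sphere contains one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
For $\Delta\perp\theta$, both curves in the statement have initial velocity $\Delta$. If the component of $-\nabla\cL(\theta)$ orthogonal to $\theta$ is nonzero, we take it as $\Delta$ and are done. So assume $-\nabla\cL(\theta)=\mu\theta$ for some $\mu\in\R$, and put $\rho=\|\theta\|$.

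Write $\cL(W,H)=\ell(WH)$. The cross-entropy $\ell$ is convex in the logit matrix, and adding a multiple of $\one$ to any column does not change it. Hence $G=-\nabla\ell(WH)$ satisfies $G^\top\one=0$. Our assumption reads
\begin{equation}\label{crit}
GH^\top=\mu W,\qquad W^\top G=\mu H,
\end{equation}
and it implies $\ip{G}{WH}=\mu\|W\|^2=\mu\|H\|^2=\mu\rho^2/2$.

For $\Delta=(\Delta_W,\Delta_H)\perp\theta$, the loss has zero first derivative along both curves at $\delta=0$. Its second derivative along the line is
\[
Q(\Delta)=\nabla^2\ell(WH)[B,B]-2\ip{G}{\Delta_W\Delta_H},\qquad B=\Delta_WH+W\Delta_H.
\]
The curve $\theta_\delta$ has initial acceleration $-\|\Delta\|^2\theta/\rho^2$, so the second derivative along it is $Q(\Delta)+\mu\|\Delta\|^2$. All the claims follow once we find $\Delta\perp\theta$ that makes both numbers negative.

If $\mu<0$, take $\Delta=(W,-H)$. It is orthogonal to $\theta$ because $\|W\|=\|H\|$. Here $B=0$, so $Q(\Delta)=\mu\rho^2<0$, which suffices.

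Now let $\mu\ge0$ and $\sigma=\|G\|_2$. By Theorem~\ref{thm:optimal}, some $(W_*,H_*)$ of norm $\rho$ has smaller loss than $\theta$. Convexity gives
\[
0<\ell(WH)-\ell(W_*H_*)\le\ip{G}{W_*H_*-WH}
\le\sigma\|W_*\|\|H_*\|-\frac{\mu\rho^2}{2}\le\frac{(\sigma-\mu)\rho^2}{2}.
\]
Thus $\sigma>\mu$. Choose unit vectors $y,z$ with $Gz=\sigma y$ and $G^\top y=\sigma z$; note that $y\perp\one$. By \eqref{crit}, $\sigma W^\top y=\mu Hz$ and $\sigma Hz=\mu W^\top y$. Since $\sigma>\mu\ge0$, it follows that $W^\top y=Hz=0$.

So $W$ maps $\R^d$ into $y^\perp$, a space of dimension $K-1\le d$ that contains $\one$. This map has a nonzero kernel or is onto. In either case some unit vector $v$ satisfies $Wv\in\R\one$. For $\varepsilon>0$ take
\[
\Delta=(\varepsilon\,yv^\top,\ vz^\top).
\]
Then $\ip{\Delta}{\theta}=\varepsilon\,y^\top Wv+v^\top Hz=0$. The columns of $W\Delta_H$ are multiples of $\one$, so this term does not contribute to $\nabla^2\ell(WH)[B,B]$. Therefore
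\[
Q(\Delta)=\varepsilon^2\,\nabla^2\ell(WH)[yv^\top H,\,yv^\top H]-2\varepsilon\sigma.
\]
If $\mu=0$, any sufficiently small $\varepsilon$ works. If $\mu>0$, then $H^\top v=G^\top Wv/\mu=0$. The choice $\varepsilon=1$ then gives $Q(\Delta)=-2\sigma<0$ and $Q(\Delta)+\mu\|\Delta\|^2=2(\mu-\sigma)<0$.
\end{proof}

\section{Limitations}
Like the original, Theorem~\ref{thm:flow} applies only after the loss has fallen below $\log2$, and it does not say which KKT direction is reached. We do not claim that gradient flow from a generic initialization converges to neural collapse. Theorem~\ref{thm:saddle} concerns spheres of fixed radius and does not by itself imply this.

\end{document}
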